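\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\GD}{\mathrm{GD}}

\title{Scalar Factorization with Large Step Sizes:\\
An Elementary Proof of the Critical Step Size and of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liang and Mont\'ufar on gradient descent in
scalar-vector factorization. The theorem determines the critical step size, shows that the
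limit depends sensitively on the initialization near the convergence boundary, and provides
entropy at least $\log 3$ and periodic orbits of all periods. We prove all three parts, in
every dimension and for every target. The main idea is to divide the residual by the
quadratic function that defines the convergence ellipsoid. This ratio contracts once the
factors are nearly balanced, so no analysis of limit sets is needed. Sensitivity follows from
the intermediate value theorem and compactness. The entropy and the periodic orbits are read
off from an invariant circle on which gradient descent is multiplication by $-3$.
\end{abstract}

\section{Introduction}

The loss $\frac12(u^\top v-y)^2$ is one of the few non-convex objectives for which the
convergence of gradient descent is understood at large step sizes.
\citet[Theorem~1]{liang2026} showed that, for a step size $\eta$ with $\eta|y|<1$, the
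convergence region is a solid ellipsoid up to a null set. They also showed that arbitrarily
close to any point of its boundary there are initializations leading to minimizers of every
possible norm, and that the dynamics on the boundary is chaotic. Their proof passes through a
global description of a non-invertible planar map, including its critical values and inverse
branches. Most of that work goes into answering two questions:
\begin{center}
\emph{Why does a trajectory inside the ellipsoid converge, although its loss may increase?}

\emph{Why can every outcome be reached from every part of the boundary?}
\end{center}

We answer both directly. Let $E$ be the quadratic function that is positive inside the
ellipsoid and vanishes on its boundary. One gradient step multiplies each of $\|u+v\|^2$,
$\|u-v\|^2$, the residual and $E$ by an explicit factor. The factor of $E$ is a weighted
average of the first two factors. The inequality of arithmetic and geometric means (AM--GM)
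then shows that either the residual tends to zero or the trajectory becomes balanced. In the
second case, the residual divided by $E$ eventually contracts. This settles the first
question.

For the second question, we only need to know that preimages exist. The boundary points at
which the preimages of a given state accumulate form a non-empty closed set, and this set is
backward invariant under a Chebyshev map. It must therefore be the whole boundary.

\subsection{Main Contributions}

The theorem is due to Liang and Mont\'ufar. Our contribution is the proof, which simplifies
each of its three parts.
\begin{itemize}[leftmargin=*]
\item We prove convergence using two explicit ratios (Proposition~\ref{prop:conv}). The
argument needs no family of level sets, no classification of one-dimensional orbits, no
$\omega$-limit sets and no stable manifolds.
\item We prove sensitivity without constructing inverse branches
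(Proposition~\ref{prop:dense}). Preimages are not required to be unique or to vary
continuously, and no Jacobian is computed.
\item We conjugate gradient descent itself, on an invariant circle, to $t\mapsto-3t$
(Proposition~\ref{prop:circle}). Periodic points and separated sets can then be written down.
\end{itemize}
The proof is self-contained. Beyond elementary analysis, it uses only the weighted AM--GM
inequality, Fubini's theorem, and the fact that a non-zero polynomial vanishes on a null set.

\subsection{Related Work}

\paragraph{Convergence Under Large Step Sizes}
Closed recursions for the residual, norm and imbalance are standard in this problem
\citep[see, e.g.,][]{lewkowycz2020,beneventano2025}. \citet{wang2022} proved convergence and a
balancing effect on part of the ellipsoid when $\eta|y|<1/3$. \citet{liang2026} obtained the
sharp region from the monotonicity of the function $Q$ in \eqref{eq:Q} below. The closest
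later proof we know is that of \citet[Section~3.1]{moon2026}, which recovers the convergence
statement for $d=1$ within a more general framework. It uses a nested family of ellipses,
classifies the dynamics on the segment to which they shrink, and transfers the result to the
plane through internally chain transitive sets. Our identity $E^+=mE$ is, for $d=1$, the case
$\delta=\eta$ of Moon's equations (5)--(6). \citet{hofmann2026} also studies the contraction
of imbalance in the two-factor model. We have consulted only the opening sections of these two
preprints, and we claim no priority for the one-step identities or for the balancing step.

\paragraph{Chaos in Gradient Descent}
On the balanced line, gradient descent reduces to a cubic map whose phases were classified by
\citet{chen2024}. \citet[Proposition~5]{hofmann2026} describes this map at $\eta|y|=2$ as
angle tripling up to sign. From \citet{liang2026} we take the reduction to a planar map, the
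coordinates $u\pm v$, the quadratic equation of the boundary, the ratio test at unstable
minimizers, and the boundary map $z^3-3z$ with its three monotone pieces. The plan of pulling
a target back to the boundary and then using density of preimages is also theirs. We carry it
out with much less information about the map.

\section{Preliminaries}

Fix $d\geq1$ and $y\in\br$, and consider
\begin{equation}\label{eq:problem}
\min_{\theta=(u,v)\in\br^{2d}} L(\theta)=\tfrac12(u^\top v-y)^2 .
\end{equation}
The global minimizers form the set $\cm=\{u^\top v=y\}$. Since
$\nabla L=(u^\top v-y)(v,u)$, the only other possible stationary point is the origin. When
$y\neq0$ it is a saddle, because $L$ initially decreases along one of the subspaces $u=\pm v$
and increases along the other. In particular, every minimizer is global.

For $\eta>0$, write $\GD_\eta(\theta)=\theta-\eta\nabla L(\theta)$ and
$\theta_k=\GD_\eta^k(\theta)$. The \emph{convergence region} $\cd_\eta$ consists of those
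$\theta$ for which $\theta_k$ converges to a point of $\cm$. Put
\begin{equation}\label{eq:Q}
Q(\theta)=\|\theta\|^2+\sqrt{\|\theta\|^4-16y(u^\top v-y)},\qquad
\eta^*(\theta)=\min\Big\{\frac1{|y|},\frac8{Q(\theta)}\Big\},
\end{equation}
where $\|\theta\|^2=\|u\|^2+\|v\|^2$ and division by zero gives $+\infty$. Let
$\cd_\eta'=\{Q<8/\eta\}$ and $\gamma_{\min}=\min_{\theta\in\cm}\|\theta\|$.

A set is \emph{$(n,\varepsilon)$-separated} if the trajectories of any two of its points are
more than $\varepsilon$ apart at one of the times $0,\dots,n-1$. If $r(n,\varepsilon)$ is the
supremum of the sizes of such sets, the \emph{topological entropy} is
$h=\lim_{\varepsilon\to0}\limsup_{n}\frac1n\log r(n,\varepsilon)$. Our separated sets lie in
one compact invariant set, so our bound also holds when entropy is defined as a supremum over
compact subsets.

\section{Critical Step Size and Chaos in Scalar Factorization}\label{sec:main}

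We now state the result. The proof is in Appendices~\ref{app:quotient} and~\ref{app:proofs}.

\begin{theorem}[{\citealp[Theorem~1]{liang2026}}]\label{thm:main}
Gradient descent for problem~\eqref{eq:problem} has the following properties.
\begin{itemize}[leftmargin=*]
\item \textbf{Critical Step Size:} There is a null set
$\cn\subset(0,\infty)\times\br^{2d}$, whose section at every fixed $\eta$ is also null, such
that for $(\eta,\theta)\notin\cn$ the trajectory of $\theta$ converges to a global minimizer
if $\eta<\eta^*(\theta)$, and converges to no minimizer if $\eta>\eta^*(\theta)$. In
particular, $\cd_\eta$ and $\cd'_\eta$ differ by a null set whenever $\eta|y|<1$.

\item \textbf{Sensitivity to Initialization:} Let $\eta|y|<1$, $\gamma\geq\gamma_{\min}$ and
$K>0$. Every ball centered at a point of $\partial\cd'_\eta$ contains initializations
$\theta',\theta'',\theta'''$ whose trajectories converge, respectively, to a global minimizer
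of norm $\gamma$, to a global minimizer with $\|uu^\top-vv^\top\|_F>K$, and to the origin (a
saddle if $y\neq0$).

\item \textbf{Trajectory Complexity:} If $\eta|y|<1$, then $h(\GD_\eta)\geq\log3$, and every
positive integer is the least period of some orbit of $\GD_\eta$.
\end{itemize}
\end{theorem}

The exceptional set consists of pairs $(\eta,\theta)$, as Liang and Mont\'ufar specify after
their statement. Lemma~\ref{lem:null} shows in addition that almost every initialization has
only countably many exceptional step sizes. Some exceptions are unavoidable. For $d=y=1$ and
$(u,v)$ near $(2,2)$, the step size $\eta=1/(uv-1)\approx1/3$ is below $\eta^*\approx2/3$. Yet
the first step lands on the invariant line $u=-v$, which contains no minimizer.

\section{Conclusion}

The critical step size and the chaotic behavior in scalar factorization both follow from a
few multiplicative identities. In forward time, the boundary function $E$ normalizes the
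imbalance and the residual so that they contract. In backward time, the same function draws
preimages to the boundary.

\paragraph{Limitations}
We treat the unregularized theorem. The separate results of \citet{liang2026} on the
distribution of the limit and on the fractal boundary under $\ell_2$ regularization are not
reproved here. The framework of \citet{moon2026} also covers models and post-critical dynamics
that we do not address.

\paragraph{Future Directions}
It would be useful to know whether a normalized residual can replace the analysis of limit
sets in rank-one matrix factorization, where the certified ellipsoid is no longer the exact
convergence region.

\appendix
\section*{Appendix}

The proof is divided as follows.
\begin{itemize}
\item Appendix~\ref{app:quotient}: Quotient dynamics and one-step identities
\item Appendix~\ref{app:proofs}: Proofs for Section~\ref{sec:main}
\end{itemize}

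\section{Quotient dynamics and one-step identities}\label{app:quotient}

Replacing $(v,y)$ by $(-v,-y)$ preserves the dynamics and every quantity in
Theorem~\ref{thm:main}, so we assume $y\geq0$. Set
\[
\mu=\eta y,\qquad p=\tfrac{\sqrt\eta}{2}(u+v),\qquad q=\tfrac{\sqrt\eta}{2}(u-v),\qquad
a=\|p\|^2,\qquad b=\|q\|^2 .
\]
The scaled residual and the scaled squared norm are
\[
z=a-b-\mu=\eta(u^\top v-y),\qquad s=a+b=\tfrac\eta2\|\theta\|^2 .
\]
A superscript $+$ denotes the value after one step, and a subscript $k$ the value at
$\theta_k$. The update $u^+=u-zv$, $v^+=v-zu$ becomes
\begin{equation}\label{eq:pq}
p^+=(1-z)p,\qquad q^+=(1+z)q .
\end{equation}
Hence $(a,b)$ evolves in the quadrant $\Omega=[0,\infty)^2$ under the map
\begin{equation}\label{eq:F}
F(a,b)=\big((1-z)^2a,\ (1+z)^2b\big).
\end{equation}
Finally, define
\begin{equation}\label{eq:E}
m=1+\mu z+z^2,\qquad E=4+\mu z-2s=4-\mu^2-(2-\mu)a-(2+\mu)b .
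\end{equation}
When $\mu\leq1$, we have $m\geq1-\mu^2/4\geq3/4$ and $E\leq4$.

\begin{lemma}[One-step identities]\label{lem:id}
We have $z^+=(m-2s)z$ and $E^+=mE$.
\end{lemma}

\begin{proof}
Take the difference and the sum of the two components of \eqref{eq:F}, and use $a-b=z+\mu$
and $z(z+\mu)=m-1$:
\begin{align*}
z^+&=(1+z^2)(z+\mu)-2zs-\mu=(m-2s)z,\\
s^+&=(1+z^2)s-2z(z+\mu)=(m-\mu z)s-2(m-1).
\end{align*}
Therefore $E^+=4+\mu z(m-2s)-2(m-\mu z)s+4(m-1)=m(4+\mu z-2s)$.
\end{proof}

\begin{lemma}[The ellipsoid]\label{lem:ellipsoid}
If $\mu\leq1$, then $E$ has the same sign as $8-\eta Q$. Consequently $\cd'_\eta=\{E>0\}$ is
an open solid ellipsoid, and $\partial\cd'_\eta=\{E=0\}$.
\end{lemma}

\begin{proof}
The polynomial $\chi(t)=t^2-st+\mu z$ satisfies $\chi(\mu)=-2\mu b\leq0$, so it has real
roots $t_1\leq\mu\leq t_2$. The quadratic formula gives $t_2=\eta Q/4$. Thus
$E=\chi(2)=(2-t_1)(2-\eta Q/4)$, and $2-t_1>0$. The second claim follows from the last
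expression in \eqref{eq:E}.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Preliminary results}

We begin with the exceptional set, which we take to be
\[
\cn=\big\{(\eta,\theta)\colon\ u+v=0,\ \text{ or }\ z_k\in\{0,1\}\text{ for some }k\geq0\big\}.
\]

\begin{lemma}[Exceptional set]\label{lem:null}
The set $\cn$ is null, and so is its section at every $\eta$. Its section at any
$\theta\notin\cm$ with $u+v\neq0$ is countable.
\end{lemma}

\begin{proof}
Each $z_k$ is a polynomial in $(\eta,\theta)$, so $\cn$ is a Borel set. For fixed $\eta$, the
polynomial $z_k$ is not constant in $\theta$, because $F$ has the fixed points $(\mu,0)$ and
$(2+\mu,0)$, at which $z=0$ and $z=2$. Its level sets are therefore null. Hence the section of
$\cn$ at $\eta$ is null, and $\cn$ is null by Fubini's theorem. For fixed $\theta\notin\cm$,
the polynomial $z_k=\eta(u^\top v-y)+O(\eta^2)$ is not constant in $\eta$, so its level sets
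are finite.
\end{proof}

The next result is the core of the proof.

\begin{proposition}[Convergence]\label{prop:conv}
Assume $\mu<1$ and $E_0>0$. Then $\theta_k$ converges to a global minimizer or to the origin.
If $(\eta,\theta)\notin\cn$, the limit is a global minimizer.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:id}, $0<E_k\leq4$ for all $k$. In particular, the trajectory is bounded.

Suppose first that $z_k\to0$. Since $(ab)^+=(1-z^2)^2ab$, the product $a_kb_k$ is eventually
non-increasing, and so it converges. Also $a_k-b_k\to\mu$. As $(a+b)^2=(a-b)^2+4ab$, both
$a_k$ and $b_k$ converge. For large $k$ the factors in \eqref{eq:pq} are positive, so $p_k$
and $q_k$ stay on fixed rays. Hence $\theta_k$ converges, and its limit lies in
$\{z=0\}=\cm$.

Suppose now that $z_k\not\to0$. We show that $\theta_k\to0$, using the ratios
\[
V=\frac{a^\alpha b^\beta}{E},\qquad W=\frac{|z|}{E},\qquad\text{where}\quad
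\alpha=\frac{2-\mu}4,\quad\beta=\frac{2+\mu}4 .
\]

\emph{Step 1: the trajectory becomes balanced.} We have $\alpha+\beta=1$ and
$m=\alpha(1-z)^2+\beta(1+z)^2$. By \eqref{eq:F} and Lemma~\ref{lem:id},
\[
V^+=\rho(z)V,\qquad
\rho(z)=\frac{|1-z|^{2\alpha}\,|1+z|^{2\beta}}{\alpha(1-z)^2+\beta(1+z)^2}.
\]
The weighted AM--GM inequality gives $\rho(z)\leq1$, with equality only if
$(1-z)^2=(1+z)^2$, that is, only if $z=0$. The function $\rho$ is continuous, and some
subsequence of $z_k$ has a non-zero limit. Thus $\rho(z_k)$ is below a fixed constant less
than one infinitely often, and $V_k\to0$. It follows that $\min\{a_k,b_k\}\leq4V_k\to0$.

\emph{Step 2: the normalized residual contracts.} By Lemma~\ref{lem:id},
\begin{equation}\label{eq:W}
W^+=\Big|1-\frac{2s}{m}\Big|\,W .
\end{equation}
Moreover,
\[
s=|a-b|+2\min\{a,b\},\qquad m=1+(a-b)^2-\mu(a-b)\geq(2-\mu)|a-b| .
\]
Together with Step~1 and $m\geq3/4$, these give
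\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\frac{s_k}{m_k}\leq\frac1{2-\mu}<1 .
\end{equation}
So $W_k$ is eventually non-increasing. Its limit is positive, since $W_k\geq|z_k|/4$ and
$z_k\not\to0$. Hence the factor in \eqref{eq:W} tends to one, and by \eqref{eq:limsup} this
forces $s_k/m_k\to0$. As $m_k$ is bounded, $s_k\to0$, that is, $\theta_k\to0$.

For the last claim, suppose that the limit is not a minimizer. Then $\theta_k\to0$ and
$\mu>0$, so $z_k\to-\mu<0$. By \eqref{eq:F}, the sequence $a_k\geq0$ is eventually
non-decreasing. It tends to zero, so $a_k=a_0\prod_{j<k}(1-z_j)^2$ vanishes for some $k$. This
implies $(\eta,\theta)\in\cn$.
\end{proof}

The converse is a ratio test.

\begin{proposition}[Necessity]\label{prop:nec}
If $(\eta,\theta)\notin\cn$ and $\theta_k$ converges to a minimizer, then $\mu\leq1$ and
$E_0>0$.
\end{proposition}

\begin{proof}
Use the subscript $\infty$ for values at the limit. The numbers $z_k$ are non-zero and tend
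to zero, and $z_{k+1}/z_k\to1-2s_\infty$ by Lemma~\ref{lem:id}. Hence $|1-2s_\infty|\leq1$, so
$s_\infty\leq1$. It follows that $\mu=a_\infty-b_\infty\leq1$ and $E_\infty=4-2s_\infty>0$.
Since $\mu\leq1$ makes $m$ positive, the sign of $E_k$ never changes. Thus $E_0>0$.
\end{proof}

We turn to backward orbits. Consider the closed intervals
\[
I_0=(-\infty,-1],\qquad I_1=[-1,1],\qquad I_2=[1,\infty).
\]

\begin{lemma}[Existence of preimages]\label{lem:pre}
Assume $\mu<1$. For each $j\in\{0,1,2\}$, every $(A,B)\in\Omega$ has a preimage under $F$ in
$\Omega$ with $z\in I_j$.
\end{lemma}

\begin{proof}
If $A=0$, the point $(B/4+1+\mu,\ B/4)$ is a preimage with $z=1$, which serves for $I_1$ and
$I_2$. If $B=0$, the point $(A/4,\ A/4+1-\mu)$ is a preimage with $z=-1$, which serves for
$I_0$ and $I_1$. For the remaining cases, consider
\[
g(x)=\frac{A}{(1-x)^2}-\frac{B}{(1+x)^2}-\mu-x .
\]
Any zero $x\neq\pm1$ of $g$ gives the preimage $\big(A/(1-x)^2,\ B/(1+x)^2\big)$, at which
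$z=x$. The limits of $g$ are
\[
g(-\infty)=+\infty,\qquad g(-1)=-\infty\ \text{ if }B>0,\qquad
g(1)=+\infty\ \text{ if }A>0,\qquad g(+\infty)=-\infty .
\]
So in each remaining case $g$ changes sign in the interior of $I_j$, and has a zero there.
\end{proof}

For $\mu<1$, let $\Gamma=\{(a,b)\in\Omega\colon E=0\}$. This is the segment from $(0,2-\mu)$
to $(2+\mu,0)$, and we identify it with $[-2,2]$ through the coordinate $z$. On $\Gamma$ we
have $2s=4+\mu z$. By Lemma~\ref{lem:id}, $F$ therefore acts on $\Gamma$ as the Chebyshev map
\[
C(z)=z^3-3z,\qquad C(2\cos\varphi)=2\cos3\varphi .
\]
Since $C'(z)=3(z^2-1)$, the map $C$ is injective on each $I_j$.

\begin{proposition}[Accumulation of preimages]\label{prop:dense}
Assume $\mu<1$. For every $\xi\in\Omega$, the closure of
$\cp=\bigcup_{n\geq0}F^{-n}(\xi)\subset\Omega$ contains $\Gamma$.
\end{proposition}

\begin{proof}
Let $S=\overline{\cp}\cap\Gamma$, regarded as a closed subset of $[-2,2]$. By \eqref{eq:E}, a
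sequence in $\cp$ along which $E\to0$ is bounded, and so has a subsequence converging to a
point of $S$. We use this twice.

\emph{The set $S$ is non-empty.} Starting from $\xi$, repeatedly choose a preimage with
$z\geq1$, using Lemma~\ref{lem:pre}. At such a point $m\geq2$, so each choice divides $|E|$ by
at least two. Hence $E\to0$ along this sequence.

\emph{If $x\in[-2,2]$ and $C(x)\in S$, then $x\in S$.} Choose $j$ with $x\in I_j$, and points
$\xi_n\in\cp$ converging to the point $C(x)$ of $\Gamma$. By Lemma~\ref{lem:pre}, each $\xi_n$
has a preimage $\zeta_n\in\cp$ with $z\in I_j$. Since $|E(\zeta_n)|\leq\frac43|E(\xi_n)|\to0$,
a subsequence of $\zeta_n$ converges to some $\tilde x\in S\cap I_j$. The continuity of $F$
gives $C(\tilde x)=C(x)$, and injectivity on $I_j$ gives $\tilde x=x$.

Now take any $2\cos\varphi\in S$. By the second claim, $S$ contains
$2\cos\big((\varphi+2\pi l)/3^n\big)$ for all $n\geq0$ and $l\in\bz$. These points are dense
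in $[-2,2]$, so $S=\Gamma$.
\end{proof}

Lastly, we describe an invariant circle in the original parameter space.

\begin{proposition}[Invariant circle]\label{prop:circle}
Assume $\mu<1$. There is a continuous injection $c\colon\br/\bz\to\partial\cd'_\eta$ such that
$\GD_\eta(c(t))=c(-3t)$.
\end{proposition}

\begin{proof}
Fix a unit vector $e\in\br^d$, and consider the ellipse
\[
p=\sqrt{2+\mu}\,\cos\varphi\;e,\qquad q=\sqrt{2-\mu}\,\sin\varphi\;e .
\]
On it $E=0$ and $z=2\cos2\varphi$. We have
\[
(1-2\cos2\varphi)\cos\varphi=\cos(\pi-3\varphi),\qquad
(1+2\cos2\varphi)\sin\varphi=\sin(\pi-3\varphi).
\]
So the update \eqref{eq:pq} is $\varphi\mapsto\pi-3\varphi$. Substituting
$\varphi=\pi/4+2\pi t$ turns this into $t\mapsto-3t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Critical step size.} The set $\cn$ has the required size by Lemma~\ref{lem:null}. Let
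$(\eta,\theta)\notin\cn$. If $\eta<\eta^*(\theta)$, then $\mu<1$, and $E_0>0$ by
Lemma~\ref{lem:ellipsoid}. Proposition~\ref{prop:conv} gives convergence to a global
minimizer. Conversely, if the trajectory converges to a minimizer, then
Proposition~\ref{prop:nec} and Lemma~\ref{lem:ellipsoid} give $\eta y\leq1$ and
$\eta Q(\theta)<8$, so $\eta\leq\eta^*(\theta)$. When $\mu<1$, these two implications show
that $\cd_\eta$ and $\cd_\eta'$ agree outside the section of $\cn$ at $\eta$.

\emph{Sensitivity to initialization.} Let $\theta\in\partial\cd'_\eta$. Write its coordinates
as $p=\sqrt{a_0}\,e$ and $q=\sqrt{b_0}\,f$, where $(a_0,b_0)\in\Gamma$ and $e,f$ are unit
vectors. The map $(a,b)\mapsto(\sqrt a\,e,\sqrt b\,f)$ is continuous on $\Omega$. So, by
Proposition~\ref{prop:dense}, for any $\xi\in\Omega$, every ball around $\theta$ contains an
initialization whose trajectory reaches $(a,b)=\xi$ in finitely many steps.

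For $\xi=(0,0)$, the trajectory reaches the origin and stays there. This gives $\theta'''$.
The minimizers are exactly the points with $(a,b)=(\mu+b,b)$ for some $b\geq0$, and their
squared norm is $2(\mu+2b)/\eta$. Every $\gamma\geq\gamma_{\min}$ thus corresponds to some
$b\geq0$. For $\xi=(\mu+b,b)$, the trajectory reaches a minimizer of norm $\gamma$ and stays
there. This gives $\theta'$. At such a minimizer,
\[
\|uu^\top-vv^\top\|_F^2=\|u\|^4+\|v\|^4-2y^2\geq\tfrac12\gamma^4-2y^2 ,
\]
so repeating the construction with a large enough norm gives $\theta''$.

\emph{Trajectory complexity.} Let $c$ be as in Proposition~\ref{prop:circle}. The positive
integers $N_n=|(-3)^n-1|=3^n-(-1)^n$, $n\geq1$, are strictly increasing. The point $c(1/N_n)$
is fixed by $\GD_\eta^k$ exactly when $N_n$ divides $N_k$. Its least period is therefore $n$.

For the entropy, let $\delta=\min_t\|c(t+\frac13)-c(t)\|$, which is positive by injectivity
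and compactness. Any two of the numbers $j/3^n$, $0\leq j<3^n$, differ by $i/3^l$ for some
$1\leq l\leq n$ and some integer $i$ not divisible by $3$. After $l-1$ multiplications by
$-3$, they differ by $\pm\frac13$ modulo one. Hence the $3^n$ points $c(j/3^n)$ are
$(n,\varepsilon)$-separated for every $\varepsilon<\delta$, and $h(\GD_\eta)\geq\log3$.
\end{proof}

We close by comparing this proof with the original one
\citep[Appendices~D and~E.1]{liang2026}.

\begin{center}
\small
\begin{tabular}{@{}p{0.14\linewidth}p{0.48\linewidth}p{0.30\linewidth}@{}}
\toprule
Step & Original proof & Present proof\\
\midrule
Convergence & Level sets and monotonicity of $Q$, dynamics on the balanced segment, stable
manifold theorem, $\omega$-limit sets & The ratios $V$ and $W$\\[3pt]
Null sets & Ponomarev's theorem on preimages of null sets & Zero sets of polynomials\\[3pt]
Sensitivity & Properness, location of critical values, Hadamard's inverse function theorem,
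counting of preimages, convergence of a backward orbit & Intermediate value theorem and
compactness\\[3pt]
Complexity & Semi-conjugacy to an interval map, its entropy formula, symbolic dynamics with
sign counts & The map $t\mapsto-3t$\\
\bottomrule
\end{tabular}
\end{center}

In both that proof and the convergence proof of \citet{moon2026}, the delicate case is a
trajectory that approaches the balanced segment without reaching it. The residual alone does
not control this case, because for $2\sqrt2-2<\mu<1$ its absolute value can increase even
along balanced trajectories \citep{chen2024,hofmann2026}. Both proofs instead analyze the
limiting one-dimensional system and then transfer the conclusion back. Here the identity
\eqref{eq:W} holds along the actual trajectory, and the strict margin in \eqref{eq:limsup}
absorbs the remaining imbalance, so neither step is needed.

\end{document}
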